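# How much spatial information can be gained by rewiring the mossy fibers? Sharp bounds for small place fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerasti and Treves modelled the projection from the dentate gyrus (DG) to CA3 as a random set of equal synapses. They found numerically that, at fixed mean input, spatial information peaks at a sparse connectivity. We ask how far any other set of weights can exceed that peak. The setting is theirs: randomly placed Gaussian fields on a two-dimensional torus, and threshold-linear units with independent Gaussian noise. We let the fraction $f$ of the environment occupied by one field tend to zero, with summed mean input of order $\sqrt{\ln(1/f)}$, and work to leading order in $\ln(1/f)$.

We first obtain the whole population information curve of the sparse random network, including shared inputs and multiple fields. We then prove that, at equal mean input, no weight matrix chosen before the environment is known does better than random equal synapses at their best connectivity, drawn from a large granule cell pool. This holds even if the weights are dense, unequal or of either sign. The optimum is explicit until the information reaches 98% of its ceiling. Weights designed for the particular environment can gain a factor of at most $2.12\ldots$, and we construct a network that attains this factor.

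## I. Introduction

A CA3 pyramidal cell receives thousands of weak synapses and a few dozen strong ones, the latter from the mossy fibers (MF) of dentate granule cells. The strong synapses are thought to impose a new pattern of activity when a memory is formed [1,2]. In rodents these patterns are maps of space, and an active granule cell contributes one or several irregularly placed firing fields [3].

Cerasti and Treves [4] asked how much information about position such inputs give to CA3. They found that the number of fields per granule cell hardly matters, that the best connectivity is sparse, and that MF plasticity increases the information. Two questions remained. Their calculation stopped at first order in the number $N$ of CA3 units, so the population curve was simulated and fitted with a saturating exponential. Their optimization also ran over a single family, with $C$ equal synapses of strength proportional to $1/C$. It could not say whether some quite different projection would do much better.

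Other work approaches the population curve from its two ends. Replica calculations give the first terms in $N$ for related models [5,6]. For very large populations the information is governed by Fisher information [7,8] or by Chernoff distances [9]. Li et al. [10] recently gave an exact formula for binary units whose firing probabilities are independent across units and stimuli, an assumption that excludes both smooth fields and shared inputs. Sparse connectivity has also been derived by maximizing the dimension of randomly wired representations [11]. None of these results bounds spatial information over all weight matrices.

This paper answers both questions when fields are small compared with the environment. The optimization reduces to showing that equal weights maximize the mean of a truncated random sum under a linear budget. This resembles Csóka's conjecture on weighted Bernoulli sums (see [12]). For Gaussian fields in the plane, we prove the required statement at every budget.

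### A. The network model

The position $X$ of the animal is uniform on a square torus of area $A$. We choose units in which the field width, the field height and the noise standard deviation all equal 1. A field then has the profile $\psi(x)=e^{-|x|^2/2}$, where $|x|$ is distance on the torus. Put

$$f=2\pi/A,\qquad L=\ln(1/f).$$

Each of $n$ granule cells is active independently with probability $p$. As in [4], the number of fields of an active cell has mean $q$ and is Poisson (model A), geometric (model B) or exactly one (model C). The field centers $x_g$ are independent and uniform. We call this random arrangement the *map*.

The rate $\beta_j(x)$ of cell $j$ is the sum of $\psi(x-x_g)$ over its fields $g$. The $N$ observed CA3 units respond with

$$\eta_i=[h_i(X)+Z_i-T]^+,\qquad h_i(x)=\sum_j w_{ij}\beta_j(x),$$

where the $Z_i$ are independent standard Gaussians. Position and noise are independent of each other and of the map and weights.

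Our upper bounds hold for every threshold $T$. Our lower bounds require $T$ to stay bounded, which is compatible with any prescribed CA3 sparsity in $(0,1)$ (Sect. IV G).

### B. The synaptic budget

Networks are compared at equal *drive*,

$$B=\mathbb E\sum_{i,j}|w_{ij}|\,\beta_j(X).$$

For excitatory weights this is the mean input held fixed in [4], summed over the observed units. We distinguish three ways of spending it.

- *Random wiring* is the network of [4]. Here $w_{ij}=Jc_{ij}$, with independent Bernoulli variables $c_{ij}$ of mean $C/n$. We write $\alpha=pC$ for the mean number of active inputs per unit.
- A *prewired* network is any deterministic real matrix $w$. It may depend on all the parameters, but not on the map.
- An *adapted* network has real weights that depend on the map in any way.

### C. Spatial information with small fields

Let $I$ be the mutual information between $X$ and $\eta=(\eta_1,\dots,\eta_N)$, in nats. It is computed for a given map and given weights, and then averaged over them.

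All limits are taken as $f\to0$, and the other parameters may vary with $f$. Locating the animal to within one field takes about $L$ nats. The ratio $I/L$ turns out to rise from 0 to 1 on the scale

$$B\simeq b\sqrt{8L},\qquad 0<b<\infty .$$

We call the populations *ample* if $q$ is fixed, $Nf$ is bounded away from zero, and $npf\to\infty$. The last condition says that many granule cells fire at a typical position.

## II. Results

Table I lists the parameters of random wiring that survive in the limit. It uses the quantity $K=\ln(1/qf)$, roughly the information gained by learning that one particular granule cell is firing.

| parameter | symbol | limit of |
|---|---|---|
| coverage of space by the inputs to the sample | $t$ | $N\alpha qf/2$ |
| synaptic strength | $u$ | $J/\sqrt{2L}$ |
| observed targets per granule cell | $r$ | $NC/n$ |
| spatial specificity of a granule cell | $\kappa$ | $K/L$ |

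*Table I. Scaled parameters. The scaled drive is $b=tu$. Any fixed $q$ gives $\kappa=1$.*

### A. The whole information curve

For a field $g$ of cell $j$, define its amplitude at the position of the animal by

$$a_g=v_j\,\psi(X-x_g),\qquad v_j=\Big(\sum_i w_{ij}^2\Big)^{1/2},$$

and set

$$\Theta=\mathbb E\min\Big\{L,\ \sum_g\min\big(K,\ a_g^2/2\big)\Big\}.\tag{1}$$

A field thus supplies $a_g^2/2$ nats, up to the specificity $K$ of its cell, and the supplies add until the position is known. The outer minimum is familiar from orthogonal signalling in Gaussian noise [13].

**Theorem 1.** *Consider random wiring in model A, B or C, with $\alpha$ and $T$ bounded. Suppose that the parameters of Table I converge, with $t,u\in(0,\infty)$, $r\in[0,\infty)$ and $\kappa\in(0,1]$. Then $I=\Theta+O(\sqrt L)$, and*

$$\frac IL\to\Psi=\mathbb E\min\Big\{1,\ \sum_{d\ge1}\sum_{y\in\Pi_d}\min(\kappa,\,d\,u^2y)\Big\}.\tag{2}$$

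*Here the $\Pi_d$ are independent Poisson processes on $(0,1)$ with intensities $t_d\,\mathrm dy/y$, where $t_d=te^{-r}r^{d-1}/d!$. If $\kappa=1$ and $u\ge1$, then*

$$\Psi=1-\frac{\prod_{d\ge1}(e^{\gamma}d\,u^2)^{-t_d}}{\Gamma(2+\tau)},\qquad \tau=\sum_d t_d,\tag{3}$$

*where $\gamma$ is Euler's constant.*

Without shared inputs ($r=0$), Eq. (3) becomes

$$1-\Psi=e^{-t(1+\ln u^2)}\cdot\frac{e^{(1-\gamma)t}}{\Gamma(2+t)}.$$

Since $t$ is proportional to $N$, the first factor is the exponential fitted in [4]. The second factor is $1-\tfrac12(\pi^2/6-1)t^2+O(t^3)$. It never exceeds 1, because $\ln\Gamma$ is convex. The limiting curve therefore lies above the exponential with the same slope and ceiling.

### B. Multiple fields and shared inputs

Equation (2) is the same for models A, B and C, and at given $t$ it involves $q$ only through $\kappa$. The near independence of $q$ observed in [4] is thus exact at leading order whenever $\ln q=o(L)$.

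Larger multiplicities meet a sharp boundary. For $r=0$, the limit $\Psi$ equals its single-field value if and only if

$$\kappa\ge\min(1,u^2).\tag{4}$$

Multiplicity starts to cost information when one synapse can transmit more than its granule cell specifies about position.

In the range of Eq. (3), sharing inputs strictly lowers the information at given $t$ and $u$. It also changes how the curve saturates. Hold the granule cell pool fixed, so that $t/r=t_{DG}$ is constant, and let $r\propto N$ grow. Then

$$1-\Psi\sim\frac{(e^\gamma u^2r)^{-t_{DG}}}{\Gamma(2+t_{DG})}.\tag{5}$$

With untruncated Gaussian fields, a finite pool leaves the ceiling unchanged, but the ceiling is approached only as a power of $N$.

### C. Unequal weights bring no advantage

Let $D_t$ be the sum of the points of a Poisson process of intensity $t\,\mathrm dy/y$ on $(0,1)$. This is the generalized Dickman variable. At $r=0$ and $\kappa=1$, the best that random wiring achieves with scaled drive $b$ is

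$$G(b)=\max_{tu=b}\ \mathbb E\min\{1,\,u^2D_t\}.$$

Write $H_x=\int_0^1(1-y^x)/(1-y)\,\mathrm dy$ for the harmonic number, and let $t_c\approx2.64$ solve $H_{1+t_c}=2$.

**Theorem 2.** *Let $b>0$, in model A, B or C.*

*(a) If $qf\to0$, every sequence of prewired networks with $B\le(b+o(1))\sqrt{8L}$ satisfies*

$$\limsup I/L\le G(b),$$

*whatever the values of $N$, $n$, $p$ and $T$.*

*(b) Suppose the populations are ample and $T$ is bounded. Draw a matrix by random wiring at a maximizing pair $(t,u)$, and regard it as a prewired network. Then $B/\sqrt{8L}\to b$ and $I/L\to G(b)$ in probability.*

*(c) For $b\le t_c$ the maximizing pair is unique, and*

$$u=e^{\,1-H_{1+t}/2},\qquad b=tu,\qquad G(b)=1-\frac{(e^\gamma u^2)^{-t}}{\Gamma(2+t)}.\tag{6}$$

Part (a) covers dense and structured projections, broad weight distributions, negative weights, and uneven division of the budget among CA3 units.

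| $b$ | $t$ | $u$ | $G(b)$ |
|---|---|---|---|
| $\to0$ | $\sim b/\sqrt e$ | $\to\sqrt e$ | $\sim2b/\sqrt e$ |
| 0.500 | 0.334 | 1.495 | 0.471 |
| 1.284 | 1 | 1.284 | 0.830 |
| 2.174 | 2 | 1.087 | 0.962 |
| $t_c$ | $t_c$ | 1 | 0.985 |

*Table II. The optimal prewired network, from Eq. (6).*

### D. What learning can add

**Theorem 3.** *Let $b>0$, and consider adapted networks in model A, B or C with $B\le(b+o(1))\sqrt{8L}$.*

*(a) Every such sequence satisfies $\limsup I/L\le\min(1,2b)$.*

*(b) If the populations are ample and $T$ is bounded, nonnegative weights attain this bound. The gain over the best prewired network is then $\min(1,2b)/G(b)$. Its largest value is $1/G(1/2)=2.12\ldots$*

*(c) Suppose that $w_{ij}\ne0$ only on the connections $c_{ij}=1$ of a random wiring satisfying the assumptions of Theorem 1. Then $\limsup I/L\le\min(1,2b/\sqrt e)$.*

The network in (b) gathers granule cells with neighboring fields onto the same CA3 unit. Their fields add up to a flat plateau, just high enough to be recognized among the noisy units. Gathering them requires knowledge of the map.

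Part (c) concerns plasticity that only changes the strengths of existing sparse synapses. Compared with $G(b)$, it gains at most $1/G(\sqrt e/2)\approx1.51$, and the bound on the gain tends to 1 as $b\to0$. We do not claim that (c) is sharp at fixed $b$.

## III. Discussion

First, uniform weights were adopted in [4] to simplify the calculation. For small fields and ample populations they lose nothing at leading order. The peak found by varying the single number $C$ is then the peak over all prewired matrices.

Second, the optimum fixes the strength of a synapse, and the number of synapses follows from the budget. As $b\to0$ the best strength is $J\simeq\sqrt{2eL}$, and it changes by only a factor $\sqrt e$ across Table II. The standard parameters of [4] give $CJ=101$ in our units. Taking $f=0.1$ then yields $C\approx29$, against their simulated optimum of 20–30. This comparison is only an illustration: $L=2.3$ is not large, and their simulations truncate the fields.

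Third, the optimal network constructed here works through "detonator" synapses [1]. With probability tending to one, no CA3 unit receives two fields near the animal. The simulations of [4] were interpreted as favoring the coincidence of a couple of inputs. By Theorem 2, any such advantage at fixed drive disappears at leading order as fields become small.

Fourth, knowing the environment is worth a bounded factor at equal drive. Attaining the full factor requires choosing the connections, since adjusting the strengths of a sparse random set falls short. A learning rule may also move weight from silent to active granule cells, but in our accounting that increases the drive.

These conclusions are asymptotic, and the error bound in Theorem 1 is only $O(L^{-1/2})$ relative to $L$. They concern the information present in the responses, which a particular decoder may not recover. We have not determined the optimal weights at finite $f$ or for other field shapes.

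## IV. Methods

Let $Q_j$ be the number of fields of cell $j$, with $Q_j=0$ if the cell is inactive. In all three models

$$\mathbb EQ_j=pq,\qquad \mathbb EQ_j(Q_j-1)\le2pq^2.$$

Put $\bar f=\mathbb E\psi(X)$. Then $\bar f\le f$, $\bar f/f\to1$ and $\mathbb E\sqrt{\psi(X)}\le2f$. For a prewired network,

$$pq\bar f\sum_jv_j\le pq\bar f\sum_{i,j}|w_{ij}|=B.\tag{7}$$

We take $f$ small throughout. For vectors, $|\cdot|$ is the Euclidean norm.

### A. Upper bounds from short descriptions

Since $\eta$ is a function of $h(X)+Z$, it suffices to bound the information in the latter. Part (a) of the following lemma is the standard two-part coding bound (compare [14]).

**Lemma 4.** *Fix the map and the weights, and let $B'$ be the drive averaged over $X$ only. Take countably many vectors $y_k\in\mathbb R^N$, with description lengths $\ell_k$ such that $W=\sum_ke^{-\ell_k}<\infty$. Put*

$$U(x)=\inf_k\{\ell_k+|h(x)-y_k|^2/2\}.$$

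*Then the information between $X$ and $h(X)+Z$ is at most*

*(a) $\ln W+\mathbb E_XU(X)$, and also at most*

*(b) $\ln(1+W)+\mathbb E_X\min\{L,U(X)\}+O(1+B')$.*

*Proof.* Mutual information is at most the mean relative entropy of the conditional output law with respect to any fixed law. Choose the mixture of unit Gaussians centered at the $y_k$, with weights $e^{-\ell_k}/W$. Bounding its density below by a single term gives (a).

For (b), divide the torus into $\lceil\sqrt A\rceil^2$ equal squares. If $h$ has Lipschitz constant $\xi$ on a square, divide that square into $\lceil1+\xi\rceil^2$ equal parts. Add to the list the value of $h$ at the center of each part, with description length

$$2\ln\lceil\sqrt A\rceil+2\ln\lceil1+\xi\rceil.$$

The added vectors have total weight 1. Each $h(x)$ is within distance 1 of its own added vector, whose description length is at most $L+O(1+\xi)$.

For $x$ in the square we have

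$$\xi\le\sum_{i,j}|w_{ij}|\sum_{g\text{ of }j}\chi(x-x_g),\qquad \chi(z)=\sup_{s\ge(|z|-\sqrt2)^+}se^{-s^2/2}.$$

The spatial mean of $\chi$ is $O(f)$, so the mean of $\xi$ is $O(B')$. Apply (a) to the enlarged list. ∎

Using only the vector $0$ in (b), with description length 0, gives for every network

$$I\le\mathbb E\min\{L,|h(X)|^2/2\}+O(1+B).\tag{8}$$

**Proposition 5.** *If $K\ge1$, every prewired network satisfies $I\le\Theta+O(1+B)$, with an absolute constant.*

*Proof.* Let $m_i=pq\bar f\sum_j|w_{ij}|$, so that $\sum_im_i=B$.

*Strongly driven units.* Apply Lemma 4(a) to unit $i$ alone, using the integers $k$ with description lengths $|k|$. Its mean information is at most $m_i+O(1)$. Information is subadditive over conditionally independent outputs, so the units with $m_i>1$ contribute $O(B)$ in total. Removing them can only decrease $\Theta$ and $B$. We may therefore assume that all $m_i\le1$. We also discard cells with $v_j=0$.

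*The list.* Let $\mathcal A$ be the set of active cells with $v_j>1$, and let $w_{\cdot j}$ be column $j$ of $w$. For each vector of nonnegative integers $z=(z_j)_{j\in\mathcal A}$, take

$$y_z=\sum_jz_j\,w_{\cdot j}/v_j,\qquad \ell_z=\sum_{j:\,z_j>0}(K+z_j).$$

Then $1\le W\le(1+e^{-K})^{|\mathcal A|}$. By (7), $\mathbb E\ln W\le qf\,p\sum_jv_j=O(B)$.

*The description of $h(X)$.* Call a field *strong* if $a_g^2>2K$. Its cell then belongs to $\mathcal A$. Let $z_j$ be the sum of $\lfloor a_g\rfloor$ over the strong fields of cell $j$. Then

$$h(X)-y_z=\sum_j\sum_{g\text{ of }j}\rho_g\,w_{\cdot j}/v_j,$$

where $\rho_g$ is the fractional part of $a_g$ for a strong field, and $\rho_g=a_g$ otherwise. In both cases $0\le\rho_g\le\min(a_g,\sqrt{2K})$.

Expand $\ell_z+|h(X)-y_z|^2/2$ into three groups of terms.

- The length $\ell_z$ and the diagonal terms together are at most $\sum_g\min(K,a_g^2/2)+\sum_ga_g$. The last sum has mean at most $B$.
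- The cross terms between different cells are bounded in absolute value by $\sum_i\sum_{j\ne j'}|w_{ij}w_{ij'}|\beta_j(X)\beta_{j'}(X)$. The cells are independent and $w$ does not depend on the map, so the mean is at most $\sum_im_i^2\le B$.
- For two fields of the same cell, $\rho_g\rho_{g'}\le\sqrt{2K}\sqrt{a_ga_{g'}}$. These terms have total mean $O(\sqrt K\,pq^2f^2\sum_jv_j)=O(\sqrt Ke^{-K}B)=O(B)$.

Lemma 4(b) now gives the claim. ∎

Conditioning on the weights extends the proposition to random wiring.

### B. The matching lower bound

Assume the hypotheses of Theorem 1, so that $B=O(\sqrt L)$. We show that $I\ge\Theta-O(\sqrt L)$.

**Near fields.** Call a field *near* $x$ if its center is within distance $L$ of $x$ and its cell has an observed target. A given center is within this distance with probability $\omega=L^2f/2$. Call $x$ *clean* if no CA3 unit receives two fields near $x$.

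The expected number of ordered pairs of distinct fields with a common target is at most

$$P_2=N(\alpha^2q^2+2\alpha q^2)=O(q/f).$$

Since $\kappa>0$, it follows that

$$\Pr(X\text{ is not clean})\le P_2\omega^2=O(qfL^4)=o(1/L).\tag{9}$$

Let $h^0(x)$ be the input from the fields near $x$. Integrating the Gaussian tail over $X$ gives

$$\mathbb E|h(X)-h^0(X)|\le(f/\bar f)\,Be^{-L^2/2}.\tag{10}$$

**A trial posterior.** The likelihood ratio of one output under input $s\ge0$, relative to input 0, is

$$\lambda_s(y)=e^{s(y+T)-s^2/2}\quad(y>0),\qquad \lambda_s(0)=\Phi(T-s)/\Phi(T),$$

where $\Phi$ is the normal distribution function. For a field $g$ of cell $j$, put

$$\Lambda_g(x,\eta)=\prod_{i:\,c_{ij}=1}\lambda_{J\psi(x-x_g)}(\eta_i).$$

Let $K'=K-4\ln L$. For clean $x$ define

$$V(x,\eta)=\max\Big\{1,\ \min\Big(e^L,\prod_{g\text{ near }x}\min(e^{K'},\Lambda_g(x,\eta))\Big)\Big\},$$

and put $V=1$ otherwise. Normalizing $V$ over $x$ gives a trial posterior for the position. Nonnegativity of relative entropy yields the usual variational bound [15]:

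$$I\ge\mathbb E\ln V(X,\eta)-\mathbb E\ln\mathbb E_{X'}V(X',\eta),\tag{11}$$

where $X'$ is an independent uniform position.

Both logarithms lie in $[0,L]$. The total variation distance between two unit Gaussians is at most the distance between their means. By (10), we may therefore generate $\eta$ from $h^0(X)$ on the right of (11), at a cost $o(1)$. We do so from now on.

**The first term.** Suppose a unit has input $s$. When its output is positive, $\ln\lambda_s=s^2/2+sZ_i$. Its output is zero with probability $\Phi(T-s)$, and in that case $s^2/2-\ln\lambda_s=O(s+s^2)$, because $(\ln\Phi)'(z)=O(1+|z|)$. As $s\Phi(T-s)$ is bounded,

$$\mathbb E[s^2/2-\ln\lambda_s]^+=O(s).$$

If $X$ is clean, each target of a near field $g$ has input exactly $J\psi(X-x_g)$. Summing over targets and fields,

$$\mathbb E\Big[\mathbf 1_{\{X\text{ clean}\}}\sum_{g\text{ near }X}\big[a_g^2/2-\ln\Lambda_g(X,\eta)\big]^+\Big]=O(B).$$

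Three further changes lead to $\Theta$. Positions that are not clean cost $o(1)$, by (9). Restoring the distant fields costs $o(1)$, by $\min(L,a^2/2)\le a\sqrt{L/2}$ and the tail integral used in (10). Replacing $K'$ by $K$ costs at most $L(1-K'/K)=O(\ln L)$. The first term of (11) is thus at least $\Theta-O(\sqrt L)$.

**The second term.** Condition on the wiring, the numbers $Q_j$, the position $X$, and the identities and centers of the fields within distance $L$ of $X$. This determines $h^0(X)$. The other centers remain independent and uniform outside that disk.

Call one of these other fields an *echo* if it shares a target with a field near $X$. The number $M$ of echoes is determined by the conditioning, and $\mathbb EM\le P_2\omega=O(qL^2)$.

Consider a point $x'$ with $|x'-X|>2L$. If $x'$ is clean, its near fields have disjoint targets, so their factors in $V$ depend on independent noises. A field that is not an echo has only undriven targets, so its factor has noise average at most 1. The factor of an echo is at most $e^{K'}$.

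Each echo is near $x'$ independently, with probability at most $2\omega$. The conditional mean of $V(x',\eta)$ is therefore at most

$$1+(1+2\omega e^{K'})^M\le1+\exp(2\omega e^{K'}M).$$

Points within distance $2L$ of $X$ contribute at most $4\omega e^L=2L^2$ to $\mathbb E_{X'}V$. By the conditional Jensen inequality,

$$\mathbb E\ln\mathbb E_{X'}V\le\ln(2+2L^2)+2\omega e^{K'}\,\mathbb EM=O(\ln L),$$

since $e^{K'}=1/(qfL^4)$. Together with Proposition 5, this proves $I=\Theta+O(\sqrt L)$.

### C. The Poisson limit

Let $\phi(s)=\min(1,s)$. For a finite measure $\nu$ on $(0,\infty)$, take a Poisson process of points $(u,y)$ with intensity $\nu(\mathrm du)\,\mathrm dy/y$, where $0<y<1$. Define

$$S_\nu=\sum u^2y,\qquad F(\nu)=\mathbb E\phi(S_\nu),\qquad F_\kappa(\nu)=\mathbb E\phi\Big(\sum\min(\kappa,u^2y)\Big).$$

Clearly $F_\kappa\le F$. For a prewired network put $u_j=v_j/\sqrt{2L}$, and let $\nu_w$ have an atom of mass $pqf/2$ at each positive $u_j$. By (7),

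$$\int u\,\mathrm d\nu_w\le(f/\bar f)\,B/\sqrt{8L}.\tag{12}$$

**Lemma 6.** *For every prewired network with $K\ge 1$,*

$$\big|\Theta/L-F_{K/L}(\nu_w)\big|=O\big((qf+1-\bar f/f)\,B/\sqrt L\big).$$

*Proof.* For $s\ge0$ and summable $s_k\ge0$,

$$0\le\sum_k[\phi(s+s_k)-\phi(s)]-\Big[\phi\Big(s+\sum_ks_k\Big)-\phi(s)\Big]\le\sum_{k<l}(s_ks_l)^{1/4}.\tag{13}$$

Indeed, $\phi(s+x)-\phi(s)=\min(x,[1-s]^+)$ is increasing and subadditive in $x$. The middle expression is therefore nonnegative, and at most the sum of $\min(1,s_k)$ over all terms except a largest one, $s_l$. Each such summand is at most $(s_ks_l)^{1/4}$.

Now $\Theta/L=\mathbb E\phi(\sum_gs_g)$, with $s_g=\min(K/L,\,u_j^2\psi(X-x_g)^2)$. Replace the $Q_j$, one at a time, by Poisson variables of mean $pq$. Apply (13) to the fields of cell $j$, with $s$ the sum from all other cells. The first sum in (13) has the same mean before and after the replacement. The right side has mean at most $pq^2u_j(2f)^2$ in both cases. By (7), the total change is $O(qfB/\sqrt L)$.

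Next view the torus as a square centered at $X$, and extend each cell's Poisson process of centers to the whole plane. Since $\phi(s)\le\sqrt s$, this changes the mean by at most $pq(f-\bar f)\sum_ju_j$. In the plane, the region $\{\psi^2>y\}$ has area $\pi\ln(1/y)$. The values of $\psi^2$ for one cell thus have intensity $(pqf/2)\,\mathrm dy/y$, as required. ∎

**Proof of Eq. (2).** For random wiring, the numbers $d_j$ of observed targets are independent Binomial$(N,C/n)$ variables, and $u_j=J\sqrt{d_j/(2L)}$. Put $\hat t_d=(pqf/2)\,\#\{j:d_j=d\}$.

The hypotheses force $N\to\infty$, so $\mathbb E\hat t_d\to t_d$ for each $d\ge1$. Also $\operatorname{Var}\hat t_d\le(pqf/2)\,\mathbb E\hat t_d\to0$. Since $\sum_dd\,\mathbb E\hat t_d=N\alpha qf/2$ is bounded and $\phi(s)\le\sqrt s$, the cells with $d_j>D$ change $F_{K/L}(\nu_w)$ by $O(D^{-1/2})$ on average.

With only the classes $d\le D$ retained, $F_{K/L}(\nu_w)$ is a bounded continuous function of the $\hat t_d$, of $J/\sqrt{2L}$ and of $K/L$. Apply Lemma 6, let $f\to0$, and then let $D\to\infty$.

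**Proof of Eq. (3).** We use two standard facts about the distribution function $P_t$ of $D_t$ [16, Ch. 4]:

$$P_t(x)=\frac{e^{-\gamma t}x^t}{\Gamma(1+t)}\quad(0\le x\le1),\qquad xP_t'(x)=t\,[P_t(x)-P_t(x-1)]\quad(x>0).\tag{14}$$

For $u\ge1$, the terms $d\,u^2y$ below 1 have total intensity $\tau\,\mathrm dx/x$, so they sum to a copy of $D_\tau$. The number of terms above 1 is independent of this sum, and is Poisson with mean $\sum_dt_d\ln(d\,u^2)$. Hence

$$1-\Psi=e^{-\sum_dt_d\ln(d\,u^2)}\int_0^1P_\tau(x)\,\mathrm dx,$$

which is (3). This completes the proof of Theorem 1. ∎

**The statements of Sect. II B.** Let $r=0$. If (4) holds, the inner cap in (2) has no effect. Otherwise choose $\kappa'$ with $\kappa<\kappa'<\min(1,u^2)$. The terms below $\kappa'$ sum to a copy of $\kappa'D_t$. With positive probability this sum is below $\kappa'-\kappa$ and exactly one term exceeds $\kappa'$. On that event the cap strictly lowers the outcome.

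For sharing, $\ln d\le d-1$ gives $\sum_dt_d\ln d\le t-\tau$, strictly if $r>0$. The function $\gamma x+\ln\Gamma(2+x)$ has derivative $H_{1+x}\ge1$. By (3), $-\ln(1-\Psi)$ is therefore strictly smaller for $r>0$ than for $r=0$.

Finally, at fixed $t_{DG}$ the ratios $t_d/t_{DG}$ are the Poisson probabilities of mean $r$. As $r\to\infty$, we get $\tau\to t_{DG}$ and $\sum_dt_d\ln d=t_{DG}\ln r+o(1)$. This gives (5).

### D. Why equal weights are optimal

**Proposition 7.** *If $\nu$ is finite and $\int u\,\mathrm d\nu\le b$, then $F(\nu)\le G(b)$.*

We show that, whatever synapses are already present, exactly one strength gives the best marginal return on the budget. The tool is Prékopa's theorem [17]: integrating a log-concave function over some of its variables leaves a log-concave function.

*Proof.* First let $\nu$ be supported on $[\epsilon,1/\epsilon]$, with $\int u\,\mathrm d\nu=b$. Put $P(x)=\Pr(S_\nu\le x)$. The variable $S_\nu$ is at most $\epsilon^{-2}$ times a Dickman variable, so $P(x)>0$ for $x>0$.

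*Step 1: $P$ is log-concave.* This is related to Yamazato's results on self-decomposable laws [18], but here there is a direct argument. If $\nu$ has finitely many atoms $u_a$, of masses $t_a$, then in law

$$S_\nu=\sum_au_a^2\sum_{k\ge1}\exp\big(-(E_{a1}+\dots+E_{ak})/t_a\big),$$

with independent unit exponentials $E_{ak}$. Each partial sum is a convex function of finitely many $E_{ak}$, whose joint density is log-concave. The set of pairs $(E,x)$ for which the partial sum is at most $x$ is convex. By Prékopa's theorem, the distribution function of the partial sum is log-concave.

When random variables increase to a limit, their distribution functions converge pointwise, which preserves log-concavity. This handles the infinite sum. It also handles general $\nu$, on rounding each $u$ down to finer and finer dyadic grids.

*Step 2: the marginal return.* Since $\mathbb E[\phi(S_\nu+x)-\phi(S_\nu)]=\int_0^xP(1-y)\,\mathrm dy$, the return on synapses of strength $u$ is

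$$\Delta(u)=\int_0^{u^2}\frac{\mathrm dx}{x}\int_0^xP(1-y)\,\mathrm dy.$$

More precisely, for any finite $\nu'$ on $[\epsilon,1/\epsilon]$,

$$\frac{\mathrm d}{\mathrm ds}F\big((1-s)\nu+s\nu'\big)\Big|_{s=0+}=\int\Delta\,\mathrm d(\nu'-\nu).\tag{15}$$

This is the usual first variation of a Poisson functional [19]. To verify it, add to $S_{(1-s)\nu}$ an independent copy of either $S_{s\nu'}$ or $S_{s\nu}$, and apply (13) to the added terms. The right side of (13) has mean $O(s^2)$, because $\int_0^1y^{1/4}\,\mathrm dy/y<\infty$. The mean of the first sum, divided by $s$, tends to $\int\Delta\,\mathrm d\nu'$ or $\int\Delta\,\mathrm d\nu$, respectively, by dominated convergence.

*Step 3: $\Delta(u)/u$ has a single maximizer on $[\epsilon,1/\epsilon]$.* Put $u^2=e^z$ and

$$k_0(z)=e^zP(1-e^z),\qquad k_1(z)=\int_{-\infty}^zk_0,\qquad k_2(z)=\int_{-\infty}^zk_1=\Delta(e^{z/2}).$$

The function $k_0$ is log-concave, since $\ln P$ is concave and nondecreasing and $1-e^z$ is concave. By Prékopa's theorem, $k_1$ and $k_2$ are also log-concave. So $\ln k_2(z)-z/2$ is concave, and its maximizers form an interval.

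Suppose this interval has positive length. In its interior, for some $c>0$,

$$k_2=4ce^{z/2},\qquad k_1=2ce^{z/2},\qquad k_0=ce^{z/2}.$$

Log-concavity then gives $k_0(z)\le ce^{z/2}$ for every $z$. The value of $k_1$ forces equality almost everywhere to the left of the interval. This contradicts $k_0(z)\le e^z$ as $z\to-\infty$.

*Step 4: conclusion.* The measures on $[\epsilon,1/\epsilon]$ with $\int u\,\mathrm d\nu=b$ form a weakly compact set. The Laplace transform of $S_\nu$ is weakly continuous in $\nu$, and hence so is $F$. Let $\nu$ be a maximizer of $F$ on this set, and let $u_*$ maximize its function $\Delta(u)/u$.

In (15), take for $\nu'$ the atom of mass $b/u_*$ at $u_*$. Optimality gives

$$0\ge\int\Big(\frac{\Delta(u_*)}{u_*}-\frac{\Delta(u)}{u}\Big)\,u\,\nu(\mathrm du).$$

By Step 3 the integrand is positive except at $u_*$. Thus $\nu$ is a single atom, and $F(\nu)\le G(b)$.

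For a general nonzero $\nu$, restrict it to $[\epsilon,1/\epsilon]$ and multiply its mass so that the budget equals $b$. The multiplication can only increase $F$, so the restriction has $F\le G(b)$. Let $\epsilon\to0$ and use monotone convergence. ∎

The maximum defining $G$ exists. The expression maximized is continuous in $u$ and at most $(b/u)\int_0^{u^2}\phi(x)\,\mathrm dx/x$, which vanishes as $u\to0$ and as $u\to\infty$.

We also need that

$$G(b)\text{ is nondecreasing and }G(b)/b\text{ is nonincreasing.}\tag{16}$$

The first statement is clear. For the second, keep each term of $S_\nu$ independently with probability $\theta$. The thinned sum $S'$ satisfies $\phi(S')\ge(S'/S_\nu)\phi(S_\nu)$, so $F(\theta\nu)\ge\theta F(\nu)$. In particular, (16) shows that $G$ is continuous.

**Proof of Theorem 2(a,b).** Proposition 5, Lemma 6, Eq. (12) and Proposition 7 give

$$I/L\le F(\nu_w)+o(1)\le G(b+o(1))+o(1),$$

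which is (a).

For (b), choose $C=2t/(Npqf)$ and $J=u\sqrt{2L}$. With ample populations, $\alpha$ is bounded, $r=0$ and $\kappa=1$. By Theorem 1, the mean of $I/L$ over matrices tends to $G(b)$.

The number of synapses is binomial with diverging mean, so $B/\sqrt{8L}\to b$ in mean. Part (a) and the bound $I\le L+O(1+B)$ from (8) then show that $[I/L-G(b)]^+\to0$ in mean. As the mean of $I/L-G(b)$ also tends to zero, $I/L\to G(b)$ in probability. ∎

### E. Locating the optimum

We prove Theorem 2(c). Let $(t,u)$ be a maximizing pair, so that $P(x)=P_t(x/u^2)$. By Proposition 7 and Eq. (15), $u$ maximizes the corresponding ratio $\Delta(u)/u$. Hence $u\Delta'(u)=\Delta(u)$, which reads

$$\int_0^1P(1-u^2y)\,(2+\ln y)\,\mathrm dy=0.\tag{17}$$

We compare this with the beta integral

$$\int_0^1(1-y)^s\,(2+\ln y)\,\mathrm dy=\frac{2-H_{1+s}}{1+s}.\tag{18}$$

Suppose that $b\le t_c$ and $u<1$. By (14), $xP'(x)\le tP(x)$. Since $tu^2=bu<t_c$,

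$$-\frac{\mathrm d}{\mathrm dy}\ln P(1-u^2y)\le\frac{tu^2}{1-u^2y}<\frac{t_c}{1-y}.$$

So $P(1-u^2y)/(1-y)^{t_c}$ is strictly increasing on $(0,1)$. The factor $2+\ln y$ changes sign once, from negative to positive, and (18) vanishes at $s=t_c$. The integral in (17) is therefore positive, a contradiction.

Thus $u\ge1$, and $P(x)$ is proportional to $x^t$ on $[0,1]$. Substituting $y'=u^2y$ in (17) and using (18) gives $\ln u^2=2-H_{1+t}$.

The function $te^{1-H_{1+t}/2}$ is strictly increasing, because $\mathrm dH_x/\mathrm dx=\sum_{k\ge1}(k+x)^{-2}<1/x$. Hence $b$ determines $t$ uniquely. The value of $G$ follows from (3). ∎

### F. Weights adapted to the map

**Proof of Theorem 3(a).** We have $\min\{L,|h|^2/2\}\le\sqrt{L/2}\,|h|$ and $\mathbb E|h(X)|\le B$. Equation (8) gives

$$I\le\min\{L,\,B\sqrt{L/2}\}+O(1+B),$$

which proves the claim.

**Proof of (b).** Tile the torus with $M=\lfloor\sqrt A/L\rfloor^2$ equal squares. Their sides are at least $L$, and $\ln M=L-O(\ln L)$. For small $f$ we have $M\le\min(N,e^L)$.

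Fix $\epsilon>0$ and put $\theta=\min\{1,2b/(1+\epsilon)\}$. Select $\lfloor\theta M\rfloor$ squares, and assign a different CA3 unit to each.

Let $\varrho=n\Pr(Q_j=1)/A$ be the spatial density of single-field granule cells. For ample populations, $\varrho\to\infty$. Connect each selected unit to all single-field cells whose center lies in its square, with weight

$$w=(1+\epsilon)\sqrt{2L}\,/\,(2\pi\varrho).$$

The drive is at most $\theta(1+\epsilon)\sqrt{2L}\le b\sqrt{8L}$.

Suppose $X$ lies in a selected square, at distance at least $\sqrt L$ from its boundary. This has probability $\theta-o(1)$. The input to that square's unit has mean $(1+\epsilon-o(1))\sqrt{2L}$ and variance at most $\pi\varrho w^2=o(L)$. The summed input to the other units has mean $O(\sqrt Le^{-L/2})$.

By a union bound, with probability tending to one no selected unit has noise above $(1+\epsilon/2)\sqrt{2L}$. Since $T$ is bounded, the most active selected unit identifies the square of $X$ with probability at least $\theta-o(1)$. Fano's inequality gives

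$$I\ge(\theta-o(1))\ln M-\ln2.$$

Letting $\epsilon\to0$ sufficiently slowly attains $\min(1,2b)$. By (16), the ratio $\min(1,2b)/G(b)$ is largest at $b=1/2$, where Eq. (6) evaluates it.

**Proof of (c).** Define near fields and clean positions using the connections $c_{ij}$. Equation (9) involves only these connections. Equation (10) holds for adapted weights, because $X$ is independent of them.

The function $h\mapsto\min(L,|h|^2/2)$ is $\sqrt{2L}$-Lipschitz. At a clean position, $|h^0|^2$ is the sum of $a_g^2$ over the near fields. Equation (8) therefore gives

$$I\le\mathbb E\sum_g\min(L,a_g^2/2)+O(\sqrt L).$$

For a field of cell $j$, integration over $X$ yields

$$\mathbb E_X\min(L,a_g^2/2)\le\frac{fL}2\int_0^{u_j^2}\phi(x)\,\frac{\mathrm dx}x\le\frac{fL}2\cdot\frac{2u_j}{\sqrt e}.$$

The last step holds because the integral equals $u_j^2$ for $u_j\le1$, and $1+2\ln u_j$ otherwise. Finally,

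$$\frac f2\,\mathbb E\sum_jQ_ju_j\le\frac f{\bar f}\,\frac B{\sqrt{8L}}\le b+o(1).$$

So $\limsup I/L\le2b/\sqrt e$. Together with (a), this proves (c). ∎

### G. Sparsity and threshold

Define the sparsity as $\langle\eta\rangle^2/\langle\eta^2\rangle$, with averages over units, position, noise, map and wiring.

Under the hypotheses of Theorem 1, $\langle h^2\rangle=O(Lqf)\to0$. In the construction for Theorem 3(b), $\langle h^2\rangle=O(L/N)\to0$. In both cases the sparsity at a fixed $T$ converges to that of $[Z-T]^+$.

This limit tends to 1 as $T\to-\infty$ and to 0 as $T\to+\infty$. The sparsity is continuous in $T$, so for small $f$ any prescribed value in $(0,1)$ is attained by a threshold in a fixed bounded interval.
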